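\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{\LARGE\bf On the structural stability of random systems\\ with prescribed signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Kirkoryan found the limiting probability that an undirected Erd\H{o}s--R\'enyi graph with loops supports a Hurwitz matrix. We solve this problem under the stronger requirement that every entry have a prescribed sign. Loops are negative, and each edge is independently of predator--prey, competitive or mutualistic type, according to a fixed law that is not purely mutualistic. Let $\kappa=1$ if predator--prey edges have positive probability, and $\kappa=2$ otherwise. At least $\kappa$ loops are necessary. We show that, at mean degree at least $(1/2+\eps)\log n$, any $\kappa$ loops placed in advance suffice with high probability to stabilize all non-isolated nodes, and even to assign all but three eigenvalues of that subsystem. We deduce the probability of stability for two random graph models, and a hitting time theorem. The unsigned results follow from the case $\kappa=1$.
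\end{abstract}

\section{Introduction}

In many large systems, the strength of an interaction can be tuned but its sign cannot: a predator does not benefit its prey, and two agents sharing a resource hinder each other. A structure is then useful only if it can sustain stable dynamics with the signs it comes with. We ask how often this happens for a large sparse structure drawn at random.

Much is known when the signs are free. Belabbas~\cite{B13} gave necessary conditions and sufficient conditions for a zero pattern to contain a Hurwitz matrix, and symmetric zero patterns were characterized in~\cite{KB14}. Using this characterization, Belabbas and Kirkoryan~\cite{BK20} computed the limiting probability of stability in two Erd\H{o}s--R\'enyi models. Theirs is the work closest to ours. Later papers treat graphons~\cite{BC24}, directed step-graphons~\cite{B26}, and the gap between the known conditions for digraphs~\cite{PRP26}, all without sign constraints.

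With prescribed signs, the property is known as \emph{potential stability}, and its characterization is a long-standing problem~\cite{MQ69,JMOD97,G10}. A different line of work, started by May~\cite{M72}, draws the magnitudes at random as well. There, stability has been found to require self-regulation of a large share of the species~\cite{BMA17}. We are not aware of an earlier threshold result for the potential stability of random sign patterns.

In this paper, we take the two models of~\cite{BK20}, make the loops negative, and give the edges independent signs from a fixed law. The number $\kappa$ of loops that is needed takes only three values:
\[
\kappa=\begin{cases}
1&\text{if predator--prey edges have positive probability,}\\
2&\text{if they do not, but competitive edges do,}\\
n&\text{if all edges are mutualistic.}
\end{cases}
\]
The last case is elementary. In the first two, for edge probability $p$ and loop probability $q$, we prove that
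\[
\bP(\text{stable})=\bP\big(\Bin(n,q)\ge\kappa\big)\exp\big(-n(1-q)e^{-np}\big)+o(1),
\]
provided that $np\ge(1/2+\eps)\log n$ or $1-q\ge n^{-1/2+\eps}$ for a fixed $\eps>0$ (Theorem~\ref{th:A}). Theorem~\ref{th:B} is the analogue for fixed numbers of edges and loops. Together they imply both main theorems of~\cite{BK20}, and they show that sign constraints do not move the threshold. For instance, a purely competitive network with two self-regulating nodes is potentially stable, with high probability, at the very moment it loses its last isolated node (Theorem~\ref{th:hit}).

The proof in~\cite{BK20} reduces stability to Hall's theorem. No such reduction is known for signs, so we construct the matrix. We find a subgraph whose characteristic polynomial can be moved in every direction without violating the signs, and enlarge it until it spans the giant component. The use of a full-rank Jacobian is adapted from the nilpotent-Jacobian method~\cite{DJOD00}. The starting subgraph is inspired by the power series technique of Kim, Ormes and Roush~\cite{KOR00} for nonnegative matrices. We also borrow the depth-first search argument of~\cite{BKS12}, and the customary separate treatment of low-degree nodes~\cite{FK16}.

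\paragraph{Notation}
Asymptotic notation refers to $n\to\infty$, and \emph{whp} means with probability $1-o(1)$. Implied constants may depend on $\eps$ and on the law of the signs. A node is never its own neighbor, so an isolated node may carry a loop. The leading coefficient of a polynomial $P$ is $\lead P$.

\section{When is a signed structure stable?}

Let $G$ be an undirected graph, possibly with loops. We view an edge $\{u,v\}$ as two arcs $uv$ and $vu$, and a loop as one arc. We call $G$ a {\bf signed graph} if each arc is declared {\bf inhibitory} or {\bf excitatory}, all loops being inhibitory. An edge is {\bf competitive} if both of its arcs are inhibitory, {\bf mutualistic} if both are excitatory, and {\bf predator--prey} otherwise. The sign pattern $Q(G)$ is the set of real matrices $A$ with $a_{uv}<0$ on inhibitory arcs, $a_{uv}>0$ on excitatory arcs, and $a_{uv}=0$ elsewhere.

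\begin{Definition}[Stable and assignable graphs]
A signed graph $G$ is {\bf stable} if $Q(G)$ contains a Hurwitz matrix, that is, one whose spectrum lies in the open left half-plane. A signed graph on $k\ge3$ nodes is {\bf assignable} if, for every list of $k-3$ complex numbers closed under conjugation, the spectrum of some matrix in $Q(G)$ consists of that list and three negative real numbers.
\end{Definition}

Assignable graphs are stable. The following obstructions are elementary.

\begin{Lemma}\label{lem:nec}
Let $G$ be a signed graph with at least two nodes.
\begin{itemize}
\item[(a)] If $G$ is stable, it has a loop, and so does each of its isolated nodes.
\item[(b)] If $G$ is stable and has no predator--prey edge, it has at least two loops.
\item[(c)] If all edges are mutualistic, $G$ is stable if and only if every node has a loop.
\end{itemize}
\end{Lemma}

\begin{proof}
A Hurwitz matrix has negative trace, and the diagonal entry of an isolated node is an eigenvalue. This gives (a). With one loop and no predator--prey edge, $\operatorname{tr}A^2\ge(\operatorname{tr}A)^2$ on $Q(G)$. But $((\operatorname{tr}A)^2-\operatorname{tr}A^2)/2$ is a coefficient of the characteristic polynomial, so it is positive when $A$ is Hurwitz. This gives (b). In case (c), $(e^{tA})_{uu}\ge e^{ta_{uu}}$ for $t\ge0$, so all loops are needed. They suffice by diagonal dominance.
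\end{proof}

When signs are free, $G$ supports a Hurwitz matrix if and only if each component has a loop and the nodes can be covered by disjoint directed cycles~\cite{KB14}. This fails for signed graphs. A matrix on a competitive tree is diagonally similar to a symmetric matrix, so such a tree is stable only if \emph{every} node has a loop.

The standard sufficient condition, a nested sequence of positive principal minors of $-A$~\cite{JMOD97}, is also too restrictive for us. In a competitive graph with two loops, the sequence must start with the two looped nodes, and it can continue only if they lie in a common triangle. We therefore use another criterion.

Give the arc $uv$ the {\bf weight} $w_{uv}=-a_{uv}$, and write $W=-A$. Set $\sigma(e)=1$ for inhibitory arcs and $\sigma(e)=-1$ for excitatory arcs. A weighting of a subdigraph $\Gamma$ of $G$ is {\bf admissible} if $\sigma(e)w_e>0$ on all arcs of $\Gamma$. As in~\cite{BK20}, a {\bf decomposition} is a family of disjoint directed cycles, and its size is the number of nodes covered. If $w(C)$ denotes the product of the weights on $C$, then
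\begin{equation}\label{eq:f}
f_\Gamma(z):=\det(I-zW)=\sum_{\mathcal D}\ \prod_{C\in\mathcal D}\big(-w(C)z^{|C|}\big)=1+c_1z+c_2z^2+\cdots,
\end{equation}
where $\mathcal D$ runs over the decompositions of $\Gamma$.

\begin{Definition}[Flexible subdigraphs]
We call $\Gamma$ {\bf $D$-flexible} if its decompositions have size at most $D$, and there is an admissible weighting $w^0$ such that
\begin{enumerate}
\item at $w^0$, the polynomial $f_\Gamma$ is a cubic $f_*$ with three positive roots;
\item the map $w\mapsto(c_1,\ldots,c_D)$ has rank $D$ at $w^0$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:flex}
A signed graph on $k$ nodes with a $k$-flexible subdigraph $\Gamma$ is assignable.
\end{Lemma}

\begin{proof}
Let $\xi_1,\ldots,\xi_{k-3}$ be the list. Give each arc $e$ outside $\Gamma$ the weight $t\sigma(e)$. By the implicit function theorem, for small $t>0$ there are weights on $\Gamma$ close to $w^0$, hence admissible, such that $\det(I-zW)=f_*(z)\prod_i(1+t\xi_iz)$. The matrix $-W/t$ lies in $Q(G)$. Its eigenvalues are the $\xi_i$ and the numbers $-1/(tz)$, where $z$ is a root of $f_*$.
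\end{proof}

\section{Random graphs and sign patterns}

Fix probabilities $\theta_{\rm p},\theta_{\rm c},\theta_{\rm m}$ with sum $1$, independent of $n$. To \emph{sign a graph at random}, we independently make each edge predator--prey, competitive or mutualistic with these probabilities. The two orientations of a predator--prey edge are equally likely.

\begin{Definition}[Model A]
To sample $\G^n_{p,q}$, include each edge on $V=\{1,\ldots,n\}$ with probability $p$ and each loop with probability $q$, all independently, and sign the result at random.
\end{Definition}

\begin{Definition}[Model B]
To sample $\G^n_{N,M}$, choose $N$ edges and, independently, $M$ loops uniformly, and sign the result at random.
\end{Definition}

We write $\bS$ for the event that the signed graph is stable, and $\bL$ for the event that every isolated node has a loop. Then $\bS\subseteq\bL$. Both events are preserved by adding edges of any type, because the Hurwitz matrices form an open set. Their probabilities are thus nondecreasing in $p$ and in $N$.

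Lemma~\ref{lem:nec}(c) settles the case $\theta_{\rm m}=1$. \emph{From now on we assume $\theta_{\rm m}<1$}, which leaves two cases:
\begin{description}
\item[Case I:] $\theta_{\rm p}>0$. We set $\kappa=1$ and $\rho=\theta_{\rm p}/2$.
\item[Case II:] $\theta_{\rm p}=0<\theta_{\rm c}$. We set $\kappa=2$ and $\rho=\theta_{\rm c}$.
\end{description}
A given arc of an edge is inhibitory with probability at least $\rho$. In Case I it is also excitatory with probability at least $\rho$. By Lemma~\ref{lem:nec}, stability requires $\kappa$ loops.

\section{Stability of random signed graphs}

Both models will be treated through Proposition~\ref{prop:giant}, which says that $\kappa$ loops suffice for the giant component. We first describe a family of flexible digraphs, and then find a member of the family that spans this component.

\subsection{Flexible networks}

\begin{Definition}[Seed]
A {\bf seed} is a subdigraph made of the following arcs, all inhibitory unless stated otherwise:
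\begin{itemize}
\item[(S1)] a path $h=v_1\to v_2\to\cdots\to v_m=b$, with a marked node $a=v_{m'}$, $m'<m$;
\item[(S2)] a tree $T$ of depth $\ell\ge2$, directed towards its root $h$ and otherwise disjoint from the path; its nodes at depth $\ell$ are called {\bf tips};
\item[(S3)] for each $2\le i\le m$, one arc from $v_i$ to a tip;
\item[(S4)] for each $3\le k\le\ell+1$, one {\bf chord} $v_{i+k-1}\to v_i$ with $1<i<i+k-1<m'$;
\item[(S5)] a loop at $b$ and one more arc. In Case I, $m'=m-1$ and this arc is $ba$, which is excitatory. In Case II, it is a loop at $a$.
\end{itemize}
\end{Definition}

\begin{Definition}[Network]
A {\bf network} is a subdigraph that contains a seed and consists of:
\begin{itemize}
\item A tree $\cO$ directed away from $h$ and a tree $\cI\supseteq T$ directed towards $h$, sharing only $h$. We call them the two {\bf sides}. The tree $\cO$ consists of a path $v_1\to\cdots\to v_H$ with $H\ge m$, the {\bf spine}, and of descendants of $v_H$. The nodes off the spine are partitioned into {\bf pairs}, each made of an {\bf inner} node and one of its children, the {\bf outer} node.
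\item {\bf Links}, which are arcs from $\cO$ to $\cI\setminus\{h\}$. They include the arcs in (S3).
\item {\bf Back arcs}. These are the arcs in (S4) and (S5) and, for certain pairs called {\bf active}, the reverse of the tree arc inside the pair.
\end{itemize}
We write $r$ for the number of active pairs, and $\eta_U$ for the weight of the $2$-cycle of an active pair $U$.
\end{Definition}

The subtree of a node $u\ne h$ of $\cO$ can be entered only through the tree arc into $u$. Likewise, the subtree of a node $v\ne h$ of $\cI$ can be left only through the tree arc out of $v$. Hence a link $e=uv$ lies on exactly one cycle $C_e$, which follows $\cO$ from $h$ to $u$ and $\cI$ from $v$ to $h$. Every other cycle either lies within $\{v_2,\ldots,v_m\}$ or is the $2$-cycle of an active pair. In particular, \emph{a decomposition uses at most one link}.

\begin{Lemma}\label{lem:seed}
A seed is $(m+\ell)$-flexible.
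\end{Lemma}

\begin{proof}
Let $D=m+\ell$. A decomposition covers at most $\ell$ nodes of $T\setminus\{h\}$, so its size is at most $D$. For each $3\le k\le D$, exactly one chord or link closes a cycle of length $k$. Call its weight $x_k$.

Give weight $1$ to the arcs in (S1) and (S2). Set $(w_{bb},w_{ba})=(3,-2)$ in Case I and $(w_{bb},w_{aa})=(2,1)$ in Case II. Write $\beta=w_{bb}$ and $j=m'+\ell<D$. At $x=0$, formula~\eqref{eq:f} gives $f_\Gamma=F:=(1-z)(1-2z)$ and
\[
-\frac{\partial f_\Gamma}{\partial x_k}=\begin{cases}
z^kF,&3\le k<j,\\
z^k(1-\beta z),&j\le k<D,\\
z^D,&k=D.
\end{cases}
\]
These polynomials form a basis of the span of $z^3,\ldots,z^D$.

We claim that all coordinates of $z^3$ in this basis are positive. We have $z^3/F=\sum_{k\ge3}u_kz^k$ with $u_k=2^{k-2}-1>0$. Truncating the series gives
\[
z^3=\sum_{k=3}^{j-1}u_kz^kF+u_jz^j(1-\beta z)+\big(u_{j+1}-(3-\beta)u_j\big)z^{j+1}.
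\]
The last coefficient is positive since $\beta\ge2$, and
\[
z^{j+1}=\sum_{k=j+1}^{D-1}\beta^{k-j-1}z^k(1-\beta z)+\beta^{D-j-1}z^D.
\]
This proves the claim. Let $y$ be the vector of these coordinates.

The coefficients $c_1,c_2$ do not depend on $x$. By the inverse function theorem, $f_\Gamma=F-tz^3$ has a solution $x=ty+O(t^2)$, which is positive for small $t>0$. The cubic $F-tz^3$ has real roots near $1/2$ and $1$, and the product of its roots is $1/t$, so all three are positive. At this solution, the Jacobian of $(c_3,\ldots,c_D)$ in $x$ is invertible. So is the Jacobian of $(c_1,c_2)$ in the two weights of (S5); in Case II this uses $w_{aa}\ne w_{bb}$. The rank is therefore $D$.
\end{proof}

We now enlarge a flexible network. Attaching new tree nodes creates no cycle, so it preserves flexibility. A link $e=uv$ contributes $-|w_e|P_e$ to~\eqref{eq:f}, where
\begin{equation}\label{eq:P}
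P_e=\sigma(e)\,w(C_e\setminus e)\,z^{|C_e|}\,F_u(z)\prod_{U\text{ active},\ U\cap C_e=\emptyset}(1-\eta_Uz^2).
\end{equation}
Here $F_u$ is the polynomial~\eqref{eq:f} of the part of the network induced on the spine nodes outside $C_e$.

Let $\pi(u)$ be the tree path between $h$ and $u$. All links that we add to the seed start at nodes $u$ for which $\pi(u)$ contains both ends of every chord. For these nodes:
\begin{itemize}
\item $F_u=1$ if $\pi(u)$ contains $b$;
\item $F_u=1-w_{bb}z$ if it contains $a$ but not $b$;
\item $F_u$ is a quadratic with positive leading coefficient if it contains neither.
\end{itemize}
For $u\in\cI\setminus\{h\}$ put $F_u=1$. Let $|\pi(u)|$ count the nodes of $\pi(u)$, with $h$ counted on the side $\cO$ only. For both kinds of nodes, define
\begin{align*}
\delta(u)&=|\pi(u)|+\deg F_u-2\,\#\{\text{active pairs meeting }\pi(u)\},\\
\chi(u)&=\sgn(\lead F_u)\prod_{e\in\pi(u)}\sigma(e)\prod_{U\text{ active, meeting }\pi(u)}\sgn(-\eta_U).
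\end{align*}
These quantities are the same for all admissible weightings. By~\eqref{eq:P},
\begin{equation}\label{eq:deg}
\deg P_e=2r+\delta(u)+\delta(v),\qquad \sgn(\lead P_e)=\pm\,\sigma(e)\chi(u)\chi(v),
\end{equation}
where the sign $\pm$ is the product of $\sgn(-\eta_U)$ over all active pairs, and so does not depend on $e$.

Two links are {\bf opposite} if their polynomials have leading coefficients of opposite signs and degrees congruent modulo $4$. The {\bf degree} of a link is that of its polynomial.

\begin{Lemma}\label{lem:ext}
Let $\Gamma$ be a $D$-flexible network.
\begin{itemize}
\item[(a)] Adding two opposite links of degree $D+1$ gives a $(D+1)$-flexible network.
\item[(b)] Let $U$ be an inactive pair, and let $d_0\ge3$ bound the size of every decomposition of $\Gamma$ that meets $U$. Let $e_1,\ldots,e_4$ be new links incident to the inner node of $U$, with degrees $d_0<d_j\le D+2$. Suppose that $e_1,e_2$ are opposite, that $e_3,e_4$ are opposite, and that $d_1-d_3$ is odd. Then adding these links and activating $U$ gives a $(D+2)$-flexible network, whatever the type of the edge $U$.
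\end{itemize}
\end{Lemma}

\begin{proof}
Write $P_j$ for the polynomials of the new links, $x_j$ for the absolute values of their weights, and $w$ for the old weights.

(a) The new polynomial is $f_\Gamma-x_1P_1-x_2P_2$. Set $x_1=t|\lead P_2|$ and $x_2=t|\lead P_1|$, so that $c_{D+1}=0$ for all $w$ near $w^0$. For small $t>0$, the implicit function theorem gives $w$ near $w^0$ at which the new polynomial is $f_*$ and its derivatives in $w$ span the span of $z,\ldots,z^D$. Varying $x_1$ alone supplies the last direction.

(b) Write $f_\Gamma=g_0+g_1$, where $g_1$ collects the decompositions meeting $U$. Then $\deg g_1\le d_0$. The new decompositions have size at most $D+2$, and the new polynomial is
\[
\tilde f=(1-\eta_Uz^2)g_0+g_1-\sum_{j=1}^4x_jP_j.
\]
Set $\eta_U=\varsigma t^2$, where $t>0$ and $\varsigma=\pm1$ is dictated by the signs. Let $R_t(P)\in\mathbb R^2$ be the remainder of $P$ modulo $1-\varsigma t^2z^2$, written in the basis $1,tz$. Thus $R_t(z^i)$ is $\varsigma^{\lfloor i/2\rfloor}t^{-i}$ times the first unit vector for even $i$, and times the second for odd $i$. The vectors
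\[
\mathbf r_0=t^{d_0}R_t(g_1-f_*),\qquad \mathbf r_j=t^{d_j}R_t(P_j)\quad(1\le j\le4)
\]
are therefore polynomial in $(w,t)$.

At $(w^0,0)$, the vectors $\mathbf r_1,\mathbf r_2$ are nonzero and point in opposite directions along one axis, and $\mathbf r_3,\mathbf r_4$ do so along the other. At that point we can thus write $\mathbf r_0=\sum_{j=1}^4y_j\mathbf r_j$ with all $y_j>0$. Keeping $y_2,y_4$ constant and solving for $y_1,y_3$, we extend this identity to a neighborhood of $(w^0,0)$, with smooth positive $y_j(w,t)$.

Put $x_j=t^{d_j-d_0}y_j(w,t)$. For small $t>0$ these numbers are positive and $R_t(\tilde f-f_*)=0$. Hence $\tilde f-f_*$ lies in the space $\mathcal W_t$ of multiples of $z(1-\eta_Uz^2)$ of degree at most $D+2$. This space has dimension $D$, and the coefficients of $z,\ldots,z^D$ are coordinates on it.

These $D$ coefficients of $\tilde f-f_*$ are smooth in $(w,t)$ near $(w^0,0)$. Since $d_j>d_0$, at $t=0$ they equal those of $f_\Gamma-f_*$. For small $t>0$, the implicit function theorem therefore gives $w$ near $w^0$ at which they vanish and their derivative in $w$ has rank $D$. At this point $\tilde f=f_*$, and the derivatives in $w$ span $\mathcal W_t$. Varying $x_1$ and $x_3$ alone adds the directions $P_1$ and $P_3$, whose remainders are independent. The total rank is $D+2$.
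\end{proof}

The following terms help to locate opposite links. A {\bf class} is a set $Z$ of nodes of one side on which $\delta$ is defined and constant modulo $4$. For a node $x\notin Z$ and a neighbor $v\in Z$, let $e$ be the arc $vx$ if $Z\subset\cO$, and the arc $xv$ if $Z\subset\cI$. We say that $x$ {\bf sees} the sign $\sigma(e)\chi(v)$ at $v$. The node $x$ is {\bf doubly joined} to $Z$ if it sees both signs in $Z$. If such a node is placed on the other side, then~\eqref{eq:deg} provides two opposite links between $x$ and $Z$.

\subsection{A network spanning the giant component}

In this subsection, the loops form a fixed set of size at least $\kappa$. The edges appear independently with probability $p$ and are signed at random. Let $n'$ be the number of non-isolated nodes. For the next three lemmas, fix $0<\eps\le1/2$ and assume
\[
(1/2+\eps)\log n\le np\le2\log n.
\]

Choose distinct \emph{special} nodes: a looped node $b$, a node $h$, and in Case II a looped node $a$. Fix a set $V_0$ of $\lfloor\eps n/4\rfloor$ nodes containing them, and let $V_1=V\setminus V_0$. Fix $0<\zeta<1/2$ with $\zeta\log(2e/\zeta)\le\eps/6$. A node is {\bf poor} if it has at most $\zeta\log n$ neighbors in $V_1$. Color the edges red or blue by independent fair coins, and put $s=\lceil n/\sqrt{\log n}\,\rceil$ and $\Delta=(\log n)^{2/3}$.

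\begin{Lemma}\label{lem:R}
The following hold whp.
\begin{itemize}
\item[(R1)] Every degree is at most $10\log n$.
\item[(R2)] There are at most $\sqrt n$ poor nodes. No two are within distance $4$, and none is equal or adjacent to a special node.
\item[(R3)] Every set of $k\le16s$ nodes spans at most $k\Delta$ edges.
\item[(R4)] For all disjoint sets $X,X'$ of at least $s$ nodes, there is a red inhibitory arc from $X$ to $X'$. In Case I there is also a red excitatory one.
\end{itemize}
\end{Lemma}

\begin{proof}
Property (R1) fails with probability at most $n(2e/10)^{10\log n}=o(1)$.

The mean $\nu$ of $\Bin(|V_1|-5,p)$ lies between $(1/2+2\eps/3)\log n$ and $2\log n$. By Chernoff's bound, this variable is at most $\zeta\log n$ with probability at most
\[
e^{-\nu}\big(e\nu/(\zeta\log n)\big)^{\zeta\log n}\le n^{-(1+\eps)/2}.
\]
So the expected number of poor nodes is $o(\sqrt n)$. The expected number of paths with one to four edges and two poor ends is $O(n\log^4n\cdot n^{-1-\eps})$. The expected number of poor nodes within distance $1$ of a special node is $O(n^{-1/2}\log n)$. This proves (R2).

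For $k\le16s$ and large $n$, we have $ekp/(2\Delta)\le(k/n)^{1/4}$. Hence (R3) fails with probability at most
\[
\sum_{1\le k\le16s}\binom nk\Big(\frac{ekp}{2\Delta}\Big)^{k\Delta}\le\sum_{1\le k\le16s}\big(e(k/n)^{\Delta/4-1}\big)^k=o(1).
\]
Finally, (R4) fails with probability at most $2\binom ns^2(1-\rho p/2)^{s^2}=e^{o(n)-\Omega(n)}$.
\end{proof}

\begin{Lemma}\label{lem:core}
Whp the graph contains a network $\Gamma_0$ with the following properties.
\begin{itemize}
\item[(i)] Its nodes lie in $V_0$, and none is poor or adjacent to a poor node. Moreover $H>m+\ell$ and $H\equiv n'\pmod 2$.
\item[(ii)] It is $(H+2r)$-flexible. The inactive pairs are exactly those of $T$, and the only links ending in $T$ are those of the seed. The parent of each inner node of $T$ is $h$ or an outer node.
\item[(iii)] The nodes of active pairs form four {\bf main classes}: the inner and the outer nodes in $\cO$, with $\delta=H-1$ and $\delta=H$, and the inner and the outer nodes in $\cI$, with $\delta=-1$ and $\delta=0$.
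\item[(iv)] All but at most $8s$ nodes outside $\Gamma_0$ are doubly joined to all four main classes.
\end{itemize}
\end{Lemma}

\begin{proof}
Expose the potential edges meeting $V_1$, which determines the poor nodes. Then expose those meeting a poor node, which determines $n'$. Let $V_0'$ be $V_0$ without the poor nodes and their neighbors. No potential edge inside $V_0'$ has been examined. By (R1) and (R2), whp $V_0'$ contains the special nodes and six further disjoint sets $X_0,\ldots,X_5$ of size $\lfloor\eps n/30\rfloor$.

We use three tools. We do not condition on (R4): a step that appeals to it can fail only on the event that (R4) fails.

\emph{Long paths.} Let $X\subseteq X_i$ miss at most $4s$ nodes of $X_i$. Run depth-first search on $X$, asking only whether the top of the stack sends a red inhibitory arc to a given unvisited node. Stop when the finished nodes are as many as the unvisited ones. There is no red inhibitory arc from the former to the latter, so (R4) shows that the stack is an inhibitory path with at least $|X|-2s=\Omega(n)$ nodes. Any question about two non-consecutive nodes $u,v$ of this path was answered negatively. Given the answers, $uv$ is thus a blue inhibitory arc with probability at least $\rho p/2$, independently for distinct sets $\{u,v\}$.

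\emph{Connections.} If the potential edges between a node and a set of $\Omega(n)$ nodes are unexamined, then whp they include an edge of any prescribed signed type of positive probability. We use this for $h$, $a$ and $b$. The potential edges between any one of these nodes and any one $X_i$ are examined only once below.

\emph{Ample classes.} Call a class {\bf ample} if it has at least $2s$ nodes (Case I), or at least $s$ nodes with each value of $\chi$ (Case II). By (R4), all but at most $2s$ nodes outside an ample class are doubly joined to it. In Case I one uses arcs of both signs and $s$ nodes with the same $\chi$. In Case II one uses inhibitory arcs only.

\smallskip
\emph{Step 1: the tree $T$.} Take a long path in $X_1$ and keep every third arc. This gives $K=\Omega(n)$ pairs, the head of each arc being the inner node. We grow $T$ in generations, treating $h$ as the only outer node of generation $0$.

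Suppose generation $j$ has $2^j\le K/32$ outer nodes. At least $15K/16$ pairs are unused. The inner node of each of them sends a blue inhibitory arc to one of these outer nodes with probability at least $\frac12\min(1,\rho p2^{j-1})$, independently. The expected number of successes is at least $2^{j+2}$ and is $\Omega(\log n)$. With probability $1-n^{-\Omega(1)}$, we can therefore attach $2^{j+1}$ pairs as the next generation. Whp we reach a generation with more than $K/32$ pairs, and stop there. The tree has $\Omega(n)$ tips and depth $\ell\le2\log_2n$.

\smallskip
\emph{Step 2: the seed.} In Case I, find $a\in X_0$ with $ab$ inhibitory and $ba$ excitatory. In both cases, find inhibitory arcs from $a$ and from $b$ to tips. Delete from $X_2$ and $X_3$ the nodes with no inhibitory arc to a tip. By (R4) there are fewer than $s$ of them.

Take a long path in $X_2$. Connect $h$ to its first quarter, and its last quarter to $a$, by inhibitory arcs. For each $3\le k\le\ell+1$, the second quarter offers $\Omega(n)$ positions for a blue inhibitory chord closing a $k$-cycle. All the chords thus exist with probability $1-O(\ell n^{-\Omega(1)})$. In Case II, continue from $a$ to $b$ in the same way, through the middle half of a long path in $X_3$. We now have a seed, which is $(m+\ell)$-flexible by Lemma~\ref{lem:seed}.

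\smallskip
\emph{Step 3: active pairs in $\cI$.} On the third quarter of the path in $X_2$, we have $\delta(v_i)=i+2$ and $\chi(v_i)=1$. In Case II, the nodes strictly between $a$ and $b$ have $\delta(v_i)=i+1$ and $\chi(v_i)=-1$. All these nodes satisfy $3\le\delta\le m$. Those with $\delta\equiv0$ and those with $\delta\equiv1\pmod4$ form two ample classes.

Delete from $X_4$ the nodes not doubly joined to both classes. Take a long path in what remains, and connect its last quarter to $h$ by an inhibitory arc. Cut the resulting path into pairs, starting next to $h$ and discarding a leftover node. Add these pairs to $\cI$ one at a time, and activate each by Lemma~\ref{lem:ext}(b), with $d_0=3$ and links from the two classes. The lemma applies for the following reasons. No cycle meets the new pair, and its inner node has $\delta=1$ before activation. The links thus have degrees in $(3,2r+m+1]$, while $D=2r+m+\ell$.

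After activation, the inner nodes have $\delta=-1$ and the outer nodes have $\delta=0$. Both classes are ample. Indeed, they have $\Omega(n)$ nodes, and in Case II every pair is competitive, so that $\chi$ alternates from one pair to the next.

\smallskip
\emph{Step 4: active pairs in $\cO$.} Delete from $X_5$ the nodes not doubly joined to the last two classes. Take a long path in what remains, and connect $b$ to its first quarter by an inhibitory arc. Choose $H\in\{m+\ell+1,m+\ell+2\}$ with the parity of $n'$, and extend the spine along this path up to $v_H$.

For $i=m+\ell+1,\ldots,H$ in turn, apply Lemma~\ref{lem:ext}(a) to two opposite links from $v_i$ to the outer class of Step 3. They have degree $2r+i$, and in the end $D=2r+H$. Cut the rest of the path into pairs, discarding a leftover node, and add them to $\cO$ one at a time. Activate each by Lemma~\ref{lem:ext}(b), with $d_0=3$ and links to the inner and outer classes of Step 3. These links have degrees $2r+H$ and $2r+H+1$.

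As before, the new inner and outer nodes form ample classes, now with $\delta=H-1$ and $\delta=H$. Properties (i)--(iv) follow.
\end{proof}

The rest of the construction is deterministic, given (R1)--(R4) and $\Gamma_0$. We first decide where each remaining node is to go. A {\bf label} for two adjacent nodes outside $\Gamma_0$ specifies a side, which of the two nodes is inner, and the value that $\chi$ is to take at the inner node after activation. There are eight labels. A label determines an intended main class and an intended value of $\chi$ for both nodes, since their values of $\chi$ differ by the factor $\sigma(e)$ of the tree arc $e$ between them.

\begin{Lemma}\label{lem:label}
Assume (R1)--(R4), let $\Gamma_0$ be as in Lemma~\ref{lem:core}, and let $n$ be large. The non-isolated nodes outside $\Gamma_0$ can be partitioned into labeled pairs of adjacent nodes so that no inner node is poor and the following holds. Every node that is not poor sees each sign, in each intended main class, at no fewer than $(\zeta\log n)/40$ nodes of these pairs, not counting its own pair.
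\end{Lemma}

\begin{proof}
Pair each non-isolated poor node with a neighbor. By (R2) and (i), these neighbors are distinct, not poor, and outside $\Gamma_0$. By (R2), a node outside these pairs has neighbors in at most one of them. The set $R$ of nodes still to be paired has even size by (i), has at least $3n/4$ elements, and induces a graph of minimum degree at least $\zeta\log n-2$.

Suppose this graph has no perfect matching. By Tutte's theorem~\cite{T47} and parity, removing some set $X$ leaves at least $|X|+2$ components. By (R4), independent sets have fewer than $2s$ nodes, so $|X|<2s$. Some component has at least $s$ nodes, for otherwise the components could be grouped into two sets contradicting (R4). By (R4) again, the union $Y$ of the other components satisfies $|X|<|Y|<s$. Now $X\cup Y$ has fewer than $2|Y|$ nodes and spans at least $|Y|(\zeta\log n-2)/2$ edges. This contradicts (R3), so the pairing exists.

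Give each pair containing a poor node a label that makes this node outer. Label the other pairs uniformly and independently. A node $x$ that is not poor has neighbors in at least $(\zeta\log n)/2-2$ randomly labeled pairs other than its own. Select one neighbor in each. The intended class of such a neighbor, together with the sign that $x$ sees there, is uniform over the eight possibilities. By Chernoff's bound, the requirement at $x$ fails with probability $n^{-\Omega(1)}$.

By (R1), this event shares labels with $O(\log^2n)$ others. The local lemma~\cite{AS16} states that events of probability at most $\alpha$, each mutually independent of all but $d$ others, can be avoided simultaneously if $e\alpha(d+1)\le1$. It yields the required labeling.
\end{proof}

\begin{Proposition}\label{prop:giant}
Let $\theta_{\rm m}<1$, fix $\eps>0$, and let $np\ge(1/2+\eps)\log n$. For any set of at least $\kappa$ loops chosen before the edges, whp the signed graph induced on the non-isolated nodes is assignable, and hence stable.
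\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:flex}, it suffices to find an $n'$-flexible network on the non-isolated nodes. We may assume $\eps\le1/2$. We may also assume $np\le2\log n$: a denser graph contains a sample with $np=2\log n$, which whp has no isolated node. So we start from $\Gamma_0$ and the labeled pairs of Lemma~\ref{lem:label}. We keep the network $(H+2r)$-flexible throughout.

\emph{Inserting one pair.} Suppose that the inner node $x$ of a pair not yet inserted is doubly joined to the four main classes of the current network. Attach $x$ as a child of an outer node of an active pair on its intended side, and attach its partner as a child of $x$. Since $x$ sees both signs in that class, we can choose the parent so that $\chi(x)$ will have its intended value.

Before activation, $\delta(x)=H+1$ if $x\in\cO$, and $\delta(x)=1$ if $x\in\cI$. The two main classes of the other side thus provide two opposite links of degree $2r+H$ and two of degree $2r+H+1$. No cycle meets the new pair, so Lemma~\ref{lem:ext}(b) applies with $d_0=3$. Both nodes join their intended main classes. The values of $\delta$ and $\chi$ at earlier nodes do not change.

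\emph{Inserting all pairs.} By (iv), we can insert all but at most $8s$ pairs in this way. Suppose $j$ pairs remain, with $1\le j\le8s$. By (R3), their nodes span at most $2j\Delta$ edges, so one of their inner nodes has at most $4\Delta$ neighbors among them. As $4\Delta<(\zeta\log n)/40$ for large $n$, Lemma~\ref{lem:label} shows that this node is doubly joined to the four current main classes. We insert its pair, and repeat until none remains.

\emph{Activating $T$.} Treat the pairs of $T$ in order of increasing depth. When the turn of $U$ comes, the pairs between $U$ and $h$ are active, so its inner node $x$ has $\delta(x)=1$. This node is not poor. By Lemma~\ref{lem:label}, it is doubly joined to both main classes in $\cO$. This again gives two opposite links of degree $2r+H$ and two of degree $2r+H+1$.

No pair outside $T$ was attached below a node of $T\setminus\{h\}$, and the links added for earlier pairs of $T$ have cycles that avoid $U$. Thus the only cycles meeting $U$ are those of the links of the seed. A decomposition meeting $U$ therefore covers at most $m$ spine nodes, $\ell$ nodes on a branch of $T$, and $2r$ further nodes in active pairs. Since $H>m+\ell$, Lemma~\ref{lem:ext}(b) applies with $d_0=2r+m+\ell$.

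At the end, every non-isolated node lies on the spine or in an active pair, and so $H+2r=n'$.
\end{proof}

\subsection{Structural stability for model A}

It remains to count isolated nodes. We first keep the loops fixed.

\begin{Proposition}\label{prop:fixed}
Let $\theta_{\rm m}<1$ and fix $\eps>0$. Place $M\ge\kappa$ loops in advance, and suppose that $np\ge(1/2+\eps)\log n$ or $n-M\ge n^{1/2+\eps}$. Then, uniformly in such $p$ and $M$, both $\bP(\bS)$ and $\bP(\bL)$ equal
\[
\exp\big(-(n-M)e^{-np}\big)+o(1).
\]
\end{Proposition}

\begin{proof}
It suffices to consider sequences along which $(n-M)e^{-np}\to\nu\in[0,\infty]$. Let $X$ count the isolated nodes without a loop.

If $\nu<\infty$, either hypothesis gives $np\ge(1/2+\eps/2)\log n$ for large $n$. Proposition~\ref{prop:giant} then shows that $\bP(\bS)=\bP(X=0)+o(1)$. For $\nu=0$ we have $\bE X\to0$. For $0<\nu<\infty$ we have $np=O(\log n)$ and $n-M\to\infty$, and the $j$th factorial moment of $X$ is
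\[
j!\binom{n-M}{j}(1-p)^{j(n-j)+\binom j2}\to\nu^j.
\]
Thus $X$ is asymptotically Poisson, and $\bP(X=0)\to e^{-\nu}$.

If $\nu=\infty$, then $n-M\ge n^{1/2+\eps}$ under either hypothesis. Increase $p$ until $(n-M)e^{-np}$ equals a constant $K$. By monotonicity, both probabilities are at most $e^{-K}+o(1)$, and $K$ is arbitrary.
\end{proof}

\begin{Theorem}\label{th:A}
Fix a sign law with $\theta_{\rm m}<1$, and let $\kappa=1$ if $\theta_{\rm p}>0$ and $\kappa=2$ otherwise. Fix $\eps>0$, and suppose that $np\ge(1/2+\eps)\log n$ or $1-q\ge n^{-1/2+\eps}$. Then
\[
\bP(\G^n_{p,q}\text{ is stable})=\bP\big(\Bin(n,q)\ge\kappa\big)\exp\big(-n(1-q)e^{-np}\big)+o(1).
\]
In particular, with $\lambda=e^{-c}$, $\phi_1(\mu)=1-e^{-\mu}$ and $\phi_2(\mu)=1-(1+\mu)e^{-\mu}$, the limiting probability is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c|ccc||}
\hline
&$np-\log n\to-\infty$&$np-\log n\to c$&$np-\log n\to\infty$\\
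\hline\hline
$nq\to\mu<\infty$&$0$&$e^{-\lambda}\phi_\kappa(\mu)$&$\phi_\kappa(\mu)$\\
\hline
$nq\to\infty,\ q\to\mu$&$0$ \ (if $\mu<1$)&$e^{-\lambda(1-\mu)}$&$1$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
Condition on the set of loops, and let $M$ be its size. If $M<\kappa$, the graph is not stable. If $1-q\ge n^{-1/2+\eps/2}$, then $n-M=(1+o(1))n(1-q)$ whp. We apply Proposition~\ref{prop:fixed} with $\eps/3$, and use that $e^{-(1+o(1))x}=e^{-x}+o(1)$ uniformly in $x\ge0$. Otherwise the hypothesis on $p$ holds and $n(1-q)e^{-np}\to0$. Then $(n-M)e^{-np}\to0$ in probability, and Proposition~\ref{prop:fixed} applies again.
\end{proof}

\subsection{Model B}

\begin{Theorem}\label{th:B}
Let the sign law and $\kappa$ be as in Theorem~\ref{th:A}, and fix $\eps>0$. If $M<\kappa$ and $n\ge2$, then $\G^n_{N,M}$ is not stable. If $M\ge\kappa$, and $2N/n\ge(1/2+\eps)\log n$ or $n-M\ge n^{1/2+\eps}$, then
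\[
\bP(\G^n_{N,M}\text{ is stable})=\exp\big(-(n-M)e^{-2N/n}\big)+o(1)
\]
uniformly, and the same formula holds for $\bP(\bL)$. In particular, with $\lambda=e^{-c}$, the limiting probability is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c|ccc||}
\hline
&$\frac{2N}n-\log n\to-\infty$&$\frac{2N}n-\log n\to c$&$\frac{2N}n-\log n\to\infty$\\
\hline\hline
$\kappa\le M=o(n)$&$0$&$e^{-\lambda}$&$1$\\
\hline
$M/n\to\mu\in(0,1)$&$0$&$e^{-\lambda(1-\mu)}$&$1$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:nec}. For the second, the formula gives $1-o(1)$ at $N=\lfloor n\log n\rfloor$, so by monotonicity we may assume $N\le n\log n$. Let $p_\pm=\max(0,2N/n^2\pm n^{-5/4})$. By Chebyshev's inequality, whp the graph with edge probability $p_-$ has at most $N$ edges, and the one with $p_+$ has at least $N$. Realize all three graphs as initial segments of one random ordering of the signed edges, with the same loops. They are then nested whp. Since $np_\pm=2N/n+o(1)$, Proposition~\ref{prop:fixed} with $\eps/2$ gives matching upper and lower bounds.
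\end{proof}

\begin{Remark}
Take any sign law with $\kappa=1$. The underlying zero pattern is stable whenever the signed graph is, and only if there is a loop and $\bL$ holds. The two bounds agree asymptotically, so our formulas also hold for zero patterns. This recovers the two tables of~\cite{BK20}.
\end{Remark}

\paragraph{The moment at which stability appears}
Place $M$ loops, and add randomly signed edges one at a time in a uniformly random order. Let $G_N$ be the graph after $N$ steps, and let $\tau$ be the first $N$ for which $\bL$ holds. No graph before $G_\tau$ is stable.

\begin{Theorem}\label{th:hit}
Let $\theta_{\rm m}<1$, fix $\eps>0$, and let $\kappa\le M\le n-n^{1/2+\eps}$. Then $G_\tau$ is stable whp.
\end{Theorem}

\begin{proof}
Fix $K$ and let $J=\{N:|2N/n-\log(n-M)|\le K\}$. By the formula for $\bP(\bL)$ in Theorem~\ref{th:B}, $\limsup_n\bP(\tau\notin J)\to0$ as $K\to\infty$. Let $B_N$ be the event that $G_N$ satisfies $\bL$ but is not stable. By the same theorem, $\bP(B_N)=o(1)$ uniformly on $J$.

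Let $Y_N$ count the nodes of degree one without a loop. For $j=1,2$, a given set of $j$ nodes all have degree one only if at most $j$ edges meet it. On $J$, this hypergeometric probability is $O((\log n)^je^{-2jN/n})$. Hence $\bE Y_N^2=O(\log^2n)$, with a constant depending on $K$.

Given $G_N$, the last edge added is uniform among its $N$ edges. If $\tau=N$, that edge meets one of the $Y_N$ nodes. By the Cauchy--Schwarz inequality,
\[
\bP(\tau=N,\ G_N\text{ not stable})\le\frac{\bE[Y_N\mathbf 1_{B_N}]}{N}=o\Big(\frac{\log n}{N}\Big)=o(1/n).
\]
Sum over the $O(n)$ elements of $J$, and let $K\to\infty$.
\end{proof}

When $M$ is bounded, whp no looped node is isolated at time $\tau$. In that case $\tau$ is whp the time at which the last isolated node disappears.

\section{Summary and outlook}

We have studied random structures whose nonzero entries are placed symmetrically and carry prescribed signs. For every fixed sign law other than pure mutualism, and mean degree at least $(1/2+\eps)\log n$, only two obstructions to stability survive with high probability: an isolated node without a loop, and a total of fewer than $\kappa$ loops. Any fixed positive share of predator--prey edges gives $\kappa=1$, and the signs then have no effect on the limiting probability. Without such edges, their only cost is one more loop.

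The constant $1/2$ in Proposition~\ref{prop:giant} cannot be lowered. For $1\le np\le(1/2-\eps)\log n$, the number of components consisting of a single edge tends to infinity in probability~\cite{FK16}, and a bounded number of loops cannot serve them all.

Two questions remain open here. The formula of Theorem~\ref{th:A} is not established when both of its hypotheses fail, that is, when the graph is very sparse and nearly every node has a loop. Also, our matrices come from a long sequence of small perturbations, and we obtain no bound on the ratios of their entries or on their decay rate. It would be interesting to know how many loops are needed when the magnitudes must stay within a fixed range, a setting between ours and that of~\cite{M72,BMA17}.

\begin{thebibliography}{99}\small
\bibitem{AS16} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{BMA17} G. Barab\'as, M. J. Michalska-Smith and S. Allesina, Self-regulation and the stability of large ecological networks, \emph{Nature Ecology \& Evolution} 1 (2017).
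\bibitem{B13} M.-A. Belabbas, Sparse stable matrices, arXiv:1304.3478, 2013.
\bibitem{B26} M.-A. Belabbas, Structural stability of systems and cycle covers in random graphs, arXiv:2610.01607, 2026.
\bibitem{BC24} M.-A. Belabbas and X. Chen, Graphons and the $H$-property, arXiv:2402.09692, 2024.
\bibitem{BK20} M.-A. Belabbas and A. Kirkoryan, On the structural stability of random systems, arXiv:2003.04139, 2020.
\bibitem{BKS12} I. Ben-Eliezer, M. Krivelevich and B. Sudakov, The size Ramsey number of a directed path, \emph{J. Combin. Theory Ser. B} 102 (2012).
\bibitem{DJOD00} J. H. Drew, C. R. Johnson, D. D. Olesky and P. van den Driessche, Spectrally arbitrary patterns, \emph{Linear Algebra Appl.} 308 (2000).
\bibitem{FK16} A. Frieze and M. Karo\'nski, \emph{Introduction to Random Graphs}, Cambridge University Press, 2016.
\bibitem{G10} D. A. Grundy, \emph{Potential Stability of Sign Pattern Matrices}, M.Sc. thesis, University of Victoria, 2010.
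\bibitem{JMOD97} C. R. Johnson, J. S. Maybee, D. D. Olesky and P. van den Driessche, Nested sequences of principal minors and potential stability, \emph{Linear Algebra Appl.} 262 (1997).
\bibitem{KOR00} K. H. Kim, N. S. Ormes and F. W. Roush, The spectra of nonnegative integer matrices via formal power series, \emph{J. Amer. Math. Soc.} 13 (2000), 773--806.
\bibitem{KB14} A. Kirkoryan and M.-A. Belabbas, Decentralized stabilization with symmetric topologies, \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.
\bibitem{M72} R. M. May, Will a large complex system be stable?, \emph{Nature} 238 (1972), 413--414.
\bibitem{MQ69} J. Maybee and J. Quirk, Qualitative problems in matrix theory, \emph{SIAM Review} 11 (1969).
\bibitem{PRP26} D. Po\c{c}as, G. Ramos and S. Pequito, Graphical stability conditions for sparse matrix spaces: a two-sided gap, arXiv:2611.36120, 2026.
\bibitem{T47} W. T. Tutte, The factorization of linear graphs, \emph{J. London Math. Soc.} 22 (1947).
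\end{thebibliography}

\end{document}
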